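# The Exact Trade-off Between Memory and Regret in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the minimax regret of adversarial bandit convex optimization depends on the memory of the learner. For Lipschitz losses in dimension $n$, an adaptive adversary, and a learner that keeps $M\gtrsim n\log(nT)$ bits between rounds, the minimax regret is $\max\{\sqrt T,\;T^{3/4}\,2^{-2M/n^2}\}$, up to a factor $(n\log T)^{O(1)}T^{O(1/n)}$. Every exponent between $1/2$ and $3/4$ is therefore optimal for some memory size, and $(\frac18+o(1))\,n^2\log_2T$ bits are necessary and sufficient for the exponent $1/2$. We also obtain the corresponding curves for strongly convex losses and, against interior comparators, for smooth losses. The upper bound comes from a new adaptive algorithm that stores a few vectors and one coarsely described sampling ellipsoid. The lower bound shows that no other use of the same memory is substantially better.

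## 1 INTRODUCTION

In bandit convex optimization (BCO), a learner repeatedly selects a point and is told only the value of an unknown convex loss at that point. It must explore to estimate a gradient, and the cost of exploring depends on the direction. Large perturbations are cheap where the losses are flat and expensive where they are curved.

We consider the following setting. At each round $t=1,\dots,T$, an adversary who knows the learner's past actions selects a convex function $f_t$ on the unit ball of $\mathbb R^n$. The learner plays a point $y_t$ of the ball and observes $f_t(y_t)$. Its regret with respect to a comparator set $\mathcal U$ is

$$\mathrm{Reg}_T=\max_{u\in\mathcal U}\sum_{t=1}^T\big(f_t(y_t)-f_t(u)\big).$$

Flaxman et al. (2005) obtained regret $O(T^{3/4})$ for Lipschitz losses. The exponent improves to $2/3$ under strong convexity (Agarwal et al., 2010) or smoothness (Saha and Tewari, 2011), and to $1/2$ under both (Hazan and Levy, 2014). Mohri and Yang (2016) unified these guarantees by adapting the sampling ellipsoid to curvature matrices supplied to the learner. Their aim was to understand whether, and by what means, $\sqrt T$ regret can be reached efficiently in the first three cases.

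We now know that it can be reached (Hazan and Li, 2016; Bubeck et al., 2017; Fokkema et al., 2024), and the best bounds are $\tilde O(n^{3/2}\sqrt T)$ (Bakhtiari et al., 2026; He and Zhang, 2026). These methods maintain at least one $n\times n$ matrix, whereas the method of Flaxman et al. maintains one vector. This leaves open how much of the geometry of the losses a learner must remember, and what a partial description of it is worth.

We answer both questions. With $M$ bits of memory, the minimax regret for Lipschitz losses is

$$\max\big\{\sqrt T,\;T^{3/4}\,2^{-2M/n^2}\big\}$$

up to a factor $(n\log T)^{O(1)}T^{O(1/n)}$. Thus, until the rate $\sqrt T$ is reached, **each additional bit per entry of a symmetric $n\times n$ matrix halves the regret**. Our general result, Theorem 4, covers all four curvature classes above.

Section 2 defines the model and Section 3 explains the main ideas. Sections 4 and 5 present the algorithm and bound its memory. Section 6 proves the lower bound. In Section 7, we combine these results and compare them with earlier work.

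## 2 NOTATION

Throughout, $n\ge2$ and $T\ge3$. We write $\mathcal B^n$ for the closed unit ball and $\|\cdot\|$ for the Euclidean or operator norm, and we set $\|x\|_N=\sqrt{x^\top Nx}$. The letter $C$ denotes an absolute constant that may change from line to line. We fix $L=\lceil C_0\ln(nT)\rceil$ for a sufficiently large absolute constant $C_0$. A *polynomial factor* is a quantity of the form $C(nL)^C$. Such factors are denoted by $P,P_1,P_2,\dots$

**Definition 1** (Loss classes)**.** *For $\beta\in[1,\infty]$ and $\sigma\in[0,\frac12]$, the class $\mathcal F(\beta,\sigma)$ consists of the $1$-Lipschitz, $\sigma$-strongly convex functions $f\colon\mathcal B^n\to[-1,1]$ with $\beta$-Lipschitz gradient. The last condition is void when $\beta=\infty$.*

When $\beta=\infty$, we use the usual comparator set $\mathcal U=\mathcal B^n$. When $\beta<\infty$, we use $\mathcal U=\frac12\mathcal B^n$ in both the upper and the lower bound.

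**Definition 2** (Memory-bounded learner)**.** *An $M$-bit learner has a state $S_t\in\{0,1\}^M$, with $S_1$ fixed. Its action $y_t$ is a measurable function of $t$, $S_t$ and fresh private coins. The state $S_{t+1}$ is a measurable function of the same quantities and of $f_t(y_t)$. These functions may depend on $n,T,\beta,\sigma$.*

As is standard (see Blanchard, 2024), only the memory carried between rounds is counted. The adversary chooses $f_t\in\mathcal F(\beta,\sigma)$ as a function of its own coins and of $y_1,\dots,y_{t-1}$. It does not see the learner's state. We denote by $\mathcal R(M)$ the infimum over $M$-bit learners of the supremum over adversaries of $\mathbb E[\mathrm{Reg}_T]$.

Our rates are expressed through two functions. With the convention $1/0=\infty$, let

$$\chi(\tau,\Theta)=\frac{\tau}{\Theta^2}\,\min\Big\{\frac{\tau^2}{\Theta^2},\frac{\beta\tau}{\Theta}\Big\}\,\min\Big\{1,\frac{\Theta}{\sigma\tau}\Big\}.$$

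For $\kappa\ge1$, let $\Phi(\kappa)$ be the least $\Theta\ge\sqrt T$ such that $\chi(T,\Theta)\le\kappa^2$. Explicitly,

$$\Phi(\kappa)=\max\bigg\{\sqrt T,\ \min\Big\{\frac{T^{3/4}}{\sqrt\kappa},\ \Big(\frac{\beta T^2}{\kappa^2}\Big)^{1/3},\ \Big(\frac{T^2}{\sigma\kappa^2}\Big)^{1/3},\ \frac1\kappa\sqrt{\frac{\beta T}{\sigma}}\Big\}\bigg\}.$$

In particular, $\Phi(\kappa)=\sqrt T$ for $\kappa\ge\sqrt T$. For $A\ge1$ and $\tau\le2T$, we have

$$\chi\big(\tau,A\Phi(\kappa)\big)\le 8\kappa^2/A^2,\qquad \Phi(\kappa)/A\le\Phi(A\kappa)\le\Phi(\kappa).\tag{1}$$

Finally, let $\psi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. This function is convex, nondecreasing and $1$-Lipschitz, and $\psi(s)\ge\max\{0,s\}$.

## 3 OVERVIEW OF THE APPROACH

This section is informal, except for Lemma 1. Suppose that the learner aims at regret $\varepsilon T$ on Lipschitz losses. It can afford perturbations of size $\varepsilon$ in curved directions. If its sampling ellipsoid has axis ratio $\kappa$, it can use perturbations of size $\kappa\varepsilon$ in flat directions, where estimation noise then costs $\sqrt T/(\kappa\varepsilon)$. Balancing the two terms gives $T^{3/4}/\sqrt\kappa$.

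Up to small distortion, there are about $\kappa^{n^2/4}$ ellipsoids of axis ratio $\kappa$. This suggests that $M$ bits are worth $\kappa=2^{4M/n^2}$.

To realize this rate, an algorithm must store almost nothing besides that ellipsoid. It cannot keep the intersection of past ellipsoids, or *focus region*, used by Fokkema et al. (2024) and Bakhtiari et al. (2026). It cannot even accumulate a noisy Hessian estimate at full precision. We show that one secretly chosen column of that estimate suffices. The column yields a lower bound on the cumulative loss that is valid at every comparator, so no focus region is needed.

For the lower bound, the losses have a thin valley around a random subspace of dimension about $n/2$. At each round, the adversary tilts the floor of the valley in a direction that the learner is unlikely to explore. The main difficulty is that the learner's state is hidden. It may make rare, very accurate queries, and it may combine stored low-order bits with freshly learned high-order bits. We control these strategies on all time scales at once.

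### 3.1 BACKGROUND ON CONVEX EXTENSIONS

We remove the constraint with a variant of the extension of Fokkema et al. (2024). Let $\pi(y)=\max\{1,\|y\|\}$ if $\beta=\infty$, and $\pi(y)=1+\frac12\psi(2\|y\|-2)$ otherwise. For $f\in\mathcal F(\beta,\sigma)$, put $f^\circ=f-\frac\sigma2\|\cdot\|^2$ and

$$F(y)=\pi(y)\,f^\circ\big(y/\pi(y)\big)+4\big(\pi(y)-1\big)+\tfrac\sigma2\|y\|^2 .$$

The value $F(y)$ can be computed from the single observation $f(y/\pi(y))$.

**Lemma 1.** *The function $F$ is $\sigma$-strongly convex on $\mathbb R^n$, equals $f$ on $\mathcal U$, and satisfies $F(y)\ge f(y/\pi(y))$. Moreover, $|F(y)|\le C(1+\|y\|)^2$, and $\|\nabla F(y)\|\le C(1+\|y\|)$ almost everywhere. If $\beta<\infty$, then $\nabla F$ is $C\beta$-Lipschitz.*

The proofs of all lemmas are given in the appendix.

## 4 ADAPTIVE EXPLORATION WITH A CODEBOOK

Algorithm 1 receives a regret scale $\Theta$ and a *codebook* $\mathcal N$. The codebook is a finite set of matrices with $I\preceq N\preceq2T^3I$ that includes $I$. Both are chosen in Section 5.

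Time is divided into epochs, and epochs into phases. Within a phase, the algorithm runs gradient descent from a center $c$ with a fixed preconditioner $N$. If the iterate travels far, the regret of the epoch is already nonpositive and the algorithm restarts. If exploration becomes expensive, it narrows the ellipsoid.

The Gaussian estimates are those of Lattimore and György (2023) and Bakhtiari et al. (2026). Restarting after negative regret goes back to Hazan and Li (2016) and Bubeck et al. (2017).

The remaining parameters are

$$K=2(nL)^4,\qquad \zeta=\frac1{5K},\qquad \eta=300K^3,\qquad \alpha=\frac1\eta,$$

and a polynomial factor $P$ given by Lemma 3. We write $F_t$ for the extension of $f_t$.

---

**Algorithm 1** CodebookBCO

**At the start of an epoch:** set $c=0$, $N=I$, $s=0$.

**At the start of a phase:** let $\tau$ be the least element of $\{1,2,4,\dots\}$ greater than $s$, and let $r=P\sqrt\tau/\Theta$. Draw $i$ uniformly from $\{1,\dots,n\}$. Set the vectors $G,h,\Sigma$ and the scalars $b,p,m$ to zero.

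**At round $t$:**

1. Set $x_t=-\eta G$ and draw a standard Gaussian $z_t\in\mathbb R^n$. Halt if $\|z_t\|_\infty>L$.
2. Set $\hat y_t=c+N^{-1/2}(x_t+rz_t)$. Play $y_t=\hat y_t/\pi(\hat y_t)$ and compute $Y_t=F_t(\hat y_t)/\Theta$.
3. Set $g_t=Y_tz_t/r$ and $H_t=Y_t(z_tz_t^\top-I)$. Add $g_t$ to $G$, $H_te_i$ to $h$, $\langle H_te_i,x_t\rangle$ to $b$, $\operatorname{tr}H_t$ to $p$, and $x_t$ to $\Sigma$. Increase $m$ and $s$ by one.
4. If $\|G\|\ge\zeta$, start a new epoch.
5. Otherwise, if $p\ge1$ or $s=\tau$, define
$$\ell(u)=\frac{1_{\{p\ge1\}}}{2L}\big(\langle h,N^{1/2}(u-c)\rangle-b\big),\qquad \bar x=c+N^{-1/2}\Sigma/m,$$
$$Q(u)=\|u-c\|_N^2+\ell(u)^2+\frac{\sigma m}\Theta\|u-\bar x\|^2,\qquad N'=\tfrac12\nabla^2Q .$$
Replace $c$ by $\operatorname{argmin}_{\mathcal U}Q$. Replace $N$ by a codeword $N^+\in\mathcal N$ with $N'\preceq N^+\preceq e^{2\zeta}N'$, and halt if there is none. Start a new phase.

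---

After halting, the algorithm plays $0$. The increments in step 3 and the center $c$ are rounded to a grid of mesh $(nT)^{-C}$, and $g_t$ henceforth denotes the rounded vector. All stored numbers are at most $(nT)^C$ in absolute value. The state therefore occupies $\log_2|\mathcal N|+O(nL)$ bits.

### 4.1 TECHNICAL LEMMAS

The first lemma converts one column of a smoothed Hessian into a global lower bound. Related inequalities in Lattimore and György (2023) and Bakhtiari et al. (2026) are quadratic in the comparator and require a nearby reference point. Ours grows linearly and has no such restriction.

**Lemma 2.** *Let $\varphi\colon\mathbb R^n\to\mathbb R$ be convex with polynomial growth. Let $x\in\mathbb R^n$, $r\in(0,1]$, and let $z$ be a standard Gaussian vector. Put $Y=\varphi(x+rz)$, $\bar Y=\mathbb E[Y]$, $\bar g=\mathbb E[Yz]/r$, $\bar H=\mathbb E[Y(zz^\top-I)]$, and*

$$D(u)=\varphi(u)-Y-\langle\nabla\varphi(x+rz),u-x-rz\rangle .$$

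*Then $\bar H=r\,\mathbb E[\nabla\varphi(x+rz)z^\top]=r^2\nabla_x^2\mathbb E[Y]\succeq0$. For all $u$ and $i$,*

$$\varphi(u)-\bar Y\ge\langle\bar g,u-x\rangle-\tfrac32\operatorname{tr}\bar H+\tfrac12\mathbb E[D(u)]+\frac{|\langle\bar He_i,u-x\rangle|}{2L}-E(u),$$

*where $E(u)=\mathbb E\big[(|z_i|-L)_+|D(u)-D(x)|\big]$.*

We apply this lemma at $x_t$ to $\varphi_t(x)=F_t(c+N^{-1/2}x)/\Theta$, and we index the resulting quantities by $t$. A comparator $u$ has local coordinates $\tilde u=N^{1/2}(u-c)$.

**Lemma 3.** *There is a polynomial factor $P$ such that, if $\Theta\ge P\sqrt{2T}$, the following statements hold with probability at least $1-1/T$.*

*(a) The algorithm never halts at step 1.*

*(b) After step 3 of every round, with sums taken over the current phase, each of the following quantities is at most $\alpha$:*

$$\Big\|G-\sum\bar g_t\Big\|,\quad\Big|\sum\langle g_t-\bar g_t,x_t\rangle\Big|,\quad\Big|\sum(Y_t-\bar Y_t)\Big|,\quad\Big(\sum\|g_t\|^2\Big)^{1/2},$$

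$$\Big\|h-\sum\bar H_te_i\Big\|,\quad\Big|b-\sum\langle\bar H_te_i,x_t\rangle\Big|,\quad\Big|p-\sum\operatorname{tr}\bar H_t\Big|,\quad\sup_{u\in\mathcal U}\sum E_t(\tilde u).$$

*Moreover, $\|G\|\le\zeta+\alpha$ and $\sum\operatorname{tr}\bar H_t\le2$.*

*(c) Every epoch has at most $K$ phases.*

These lemmas give a regret guarantee for any codebook.

**Theorem 1** (CodebookBCO)**.** *Let $\Theta\ge P\sqrt{2T}$. On the event of Lemma 3, if Algorithm 1 does not halt at step 5, then $\mathrm{Reg}_T\le6K\Theta$.*

*Proof.* Fix $u\in\mathcal U$ and consider one phase. Since $x_t$ is $-\eta$ times the sum of the earlier gradient estimates of the phase,

$$-\sum\langle g_t,x_t\rangle=\frac\eta2\Big(\|G\|^2-\sum\|g_t\|^2\Big)\ge\frac\eta2\|G\|^2-\alpha .$$

Strong convexity, Jensen's inequality and the bound $a^2/4\ge a-1$ give

$$\frac12\sum\mathbb E[D_t(\tilde u)]\ge\frac{\sigma m}{4\Theta}\|u-\bar x\|^2\ge\sqrt{\frac{\sigma m}\Theta}\,\|u-\bar x\|-1 .$$

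We sum Lemma 2 over the phase, apply the triangle inequality to the column terms, and use Lemma 3(b). Since $\alpha\le\zeta$, we obtain

$$\sum\Big(\frac{F_t(u)}\Theta-Y_t\Big)\ge\frac\eta2\|G\|^2+|\ell(u)|+\sqrt{\frac{\sigma m}\Theta}\,\|u-\bar x\|-4\zeta\|u-c\|_N-5.\tag{2}$$

Let $\Gamma(u)$ be the sum of $F_t(u)/\Theta-Y_t$ since the start of the epoch. We claim that, after $k$ executions of step 5 in the epoch,

$$\Gamma(u)\ge(1-5k\zeta)\|u-c\|_N-1-6k\qquad\text{for all }u\in\mathcal U.\tag{3}$$

For $k=0$, this says that $\|u\|\le1$. Suppose that it holds for some $k<K$. The number $1-5k\zeta-4\zeta$ lies in $[0,1]$, so adding (2) yields

$$\Gamma(u)\ge(1-5k\zeta-4\zeta)\sqrt{Q(u)}-6-6k .$$

Let $c'$ minimize $Q$ over $\mathcal U$. First-order optimality and $Q(c')\ge0$ give

$$Q(u)\ge\|u-c'\|_{N'}^2\ge e^{-2\zeta}\|u-c'\|_{N^+}^2 .$$

Passing to $N^+$ thus lowers the slope by at most $\zeta$. Rounding $c'$ lowers the bound by at most $1$. This proves (3).

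Now add (2) for the last phase of an epoch to (3) for its $k\le K-1$ earlier phases. The result is $\Gamma(u)\ge\frac\eta2\|G\|^2-6K$. If the epoch ends at step 4, then $\frac\eta2\|G\|^2\ge\eta\zeta^2/2=6K$, so $\Gamma(u)\ge0$. The final epoch has $\Gamma(u)\ge-6K$. We sum over epochs and use $f_t(y_t)\le\Theta Y_t$ and $f_t(u)=F_t(u)$. □

## 5 CHOOSING THE CODEBOOK

It remains to find a small codebook that approximates every matrix the algorithm needs. A larger scale $\Theta$ makes the algorithm tolerate more curvature. Its matrices are then better conditioned and cheaper to describe.

### 5.1 TECHNICAL LEMMAS

Let $\mathcal P(\kappa_0)$ be the set of matrices $I\preceq N\preceq T^3I$ with $\lambda_{\max}(N)\le\kappa_0^2\,\lambda_{\min}(N)$.

**Lemma 4.** *For every $\kappa_0\ge1$, there is a codebook $\mathcal N$ with*

$$\log_2|\mathcal N|\le\frac{n^2}4\log_2\kappa_0+Cn^2\log_2(nL)$$

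*such that every $N'\in\mathcal P(\kappa_0)$ has a codeword $N^+$ with $N'\preceq N^+\preceq e^{2\zeta}N'$.*

**Theorem 2** (Upper bound)**.** *There is a polynomial factor $P_1$ with the following property. For every $\kappa\ge1$, some learner with at most*

$$\frac{n^2}4\log_2\kappa+Cn^2\log_2(nL)+CnL$$

*bits satisfies $\mathrm{Reg}_T\le P_1\Phi(\kappa)$ with probability at least $1-1/T$ against every adversary. For $\kappa=1$, $CnL$ bits suffice.*

*Proof.* We may assume that $\kappa\le\sqrt T$. Let $\Theta=P_*\Phi(\kappa)$, where $P_*\ge\max\{2P,6K\}$ is a polynomial factor chosen below. We may also assume that $\Theta\le T$, since the regret never exceeds $2T$. In particular, $6K\le\sqrt T$. We work on the event of Lemma 3 and show that the algorithm does not halt.

Consider a phase with parameter $\tau$. Put $A_\tau=\max\{1,\sigma\tau/\Theta\}$ and let $\bar H=\sum\bar H_t$, summed over the phase so far. Each update adds $(\sigma m/\Theta)I$ to $N$ and rounds upward. Unless $\tau=1$, the phase starts with $s\ge\tau/2$. Hence

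$$N'\succeq N\succeq\tfrac12A_\tau I.\tag{4}$$

By Lemma 2, $N^{1/2}\bar H_t=(r/\Theta)\,\mathbb E[\nabla F_t(\hat y_t)z_t^\top]$. Since $\|\hat y_t\|\le2+\eta\zeta+\|z_t\|$, Lemma 1 gives $\|N^{1/2}\bar H\|^2\le P_2r^2\tau^2/\Theta^2$.

If $\beta<\infty$, we also have $N^{1/2}\bar HN^{1/2}\preceq(C\beta r^2\tau/\Theta)I$. Since $0\preceq\bar H\preceq2I$, this gives $\|N^{1/2}\bar H\|^2\le C\beta r^2\tau/\Theta$.

We substitute $r^2=P^2\tau/\Theta^2$ into both bounds and apply (1). For $P_*$ large enough,

$$\|N^{1/2}\bar H\|^2\le P_3\,A_\tau\,\chi(\tau,\Theta)\le\frac{A_\tau\kappa^2}{8n^2}.\tag{5}$$

Lemma 3(b) implies $hh^\top/(4L^2)\preceq\bar He_ie_i^\top\bar H+\alpha^2I$. Consequently,

$$\lambda_{\max}(N')\le(1+\alpha^2)\lambda_{\max}(N)+2A_\tau\kappa^2 .$$

Within an epoch, $A_\tau$ is nondecreasing and there are at most $K$ phases. Since $(e^{2\zeta}(1+\alpha^2))^K\le2$, it follows that $\lambda_{\max}(N')\le6KA_\tau\kappa^2\le T^3$. Together with (4), this shows that $N'\in\mathcal P(\sqrt{12K}\,\kappa)$. Lemma 4 and Theorem 1 prove the first assertion.

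For $\kappa=1$, inequalities (4) and (5) give $\|\bar H\|\le1/(2n)$. Thus $p\le\frac12+\alpha<1$ at all times, and $\ell$ is always zero. We can therefore use the codebook of scalar matrices $e^{2\zeta j}I\preceq2T^3I$, $j\ge0$, whose index takes $O(L)$ bits. □

## 6 THE LOWER BOUND

We now construct an adversary for an arbitrary $M$-bit learner. Confining informative queries to the neighborhood of a random subspace is a device of Marsden et al. (2022). A thin tube around the graph of a random linear map is also used by Rajaraman and Han (2026), for learners with unlimited memory.

Let $k=\lfloor n/2\rfloor$ and $k'=n-k$, and write $x=(a,b)\in\mathbb R^k\times\mathbb R^{k'}$. Define

$$\kappa_+=(2^MT^k)^{1/(kk')},\quad\varepsilon_*=\frac{\Phi(\kappa_+)}T,\quad\delta=\max\Big\{\varepsilon_*,\sqrt{\frac{\varepsilon_*}\beta}\Big\},\quad R_*=\min\Big\{1,\sqrt{\frac{\varepsilon_*}\sigma}\Big\}.$$

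Then $T^{-1/2}\le\delta\le1$ and $\chi(T,\varepsilon_*T)=R_*^2/(T\varepsilon_*^2\delta^2)$. By the definition of $\Phi$, either $T\varepsilon_*^2=1$ or $\chi(T,\varepsilon_*T)=\kappa_+^2$. In both cases,

$$T\varepsilon_*^2\min\{1,\kappa_+^2\delta^2/R_*^2\}\le1.\tag{6}$$

Let $\lambda\in(0,1]$ be the reciprocal of a polynomial factor, chosen at the end of the proof. Put $R=\sqrt\lambda R_*$ and $\varepsilon=\lambda\varepsilon_*/C_1$ for a large constant $C_1$. For $X\in\mathbb R^{k'\times k}$ and a linear function $q(x)=\langle w,a\rangle/R$ with $\|w\|\le1$, define

$$W_X(x)=\sqrt{1+\frac{\|b-Xa\|^2}{\delta^2}}-1+\frac{\|x\|^2}{R^2},\qquad f_{X,q}=\varepsilon\big[W_X+\psi(q-W_X)\big]+\frac\sigma2\|\cdot\|^2 .$$

The entries of $X$ are independent centered Gaussians with standard deviation $\omega=(nL)^{-3}$. The offsets $\xi_1,\dots,\xi_T$ are independent centered Gaussians with standard deviation $1/L$. We extend the learner arbitrarily to observations outside $[-1,1]$.

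In the *null game*, with law $\mathbb P_0$, the losses are $f_{X,0}+\xi_t$. Writing $y_t=(a_t,b_t)$, we define

$$\tilde a_t=a_t\,1_{\{W_X(y_t)<3\}},\qquad V_t=\mathbb E_0\big[\tilde a_t\tilde a_t^\top\mid X,y_1,\dots,y_{t-1}\big].$$

We regard $V_t$ as a fixed measurable function of $X$ and the past actions. If $\tilde a_t\ne0$, then $\|b_t-Xa_t\|\le4\delta$ and $\|\tilde a_t\|^2\le3R^2$.

### 6.1 TECHNICAL LEMMAS

**Lemma 5.** *If $\|X\|\le1$ and $|\xi|\le\frac12$, then $f_{X,q}+\xi\in\mathcal F(\beta,\sigma)$. For all $X,X'$, the following inequalities hold on $\mathcal B^n$:*

$$|f_{X,q}-f_{X,0}|\le\varepsilon|q|\,1_{\{W_X<3\}},\qquad|f_{X,0}-f_{X',0}|\le\|X-X'\|.$$

The next lemma is the only place where the memory bound is used. It says that, from any given round onward, some direction of the valley remains poorly explored. Let $\gamma=80\kappa_+\delta/\omega$.

**Lemma 6.** *For each $t$, with $\mathbb P_0$-probability at least $9/10$, there is a unit vector $v_t\in\mathbb R^k$ such that*

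$$|\langle v_t,\tilde a_{t+j-1}\rangle|\le\gamma\sqrt j\qquad\text{for all }1\le j\le T-t+1 .$$

The vector $v_t$ depends on the future, so the adversary cannot use it. The following lemma provides a substitute that depends only on the past.

**Lemma 7.** *Let $\Lambda=\min\{3R^2,\,4(nL)^4\gamma^2\}$. Then $\sum_{t=1}^T\mathbb P_0\big(\lambda_{\min}(V_t)\le\Lambda\big)\ge T/2$.*

**Theorem 3** (Lower bound)**.** *There is a polynomial factor $P_4$ such that $\mathcal R(M)\ge\Phi(\kappa_+)/P_4$ for every $M$.*

*Proof.* If $\lambda_{\min}(V_t)\le\Lambda$, let $w_t$ be a corresponding unit eigenvector. Otherwise, let $w_t=0$. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^k$, independently of $X$, the offsets and the learner's coins. In the *tilted game*, with law $\mathbb P_1$, the losses are

$$f_t=f_{X,q_t}+\xi_t,\qquad q_t(x)=-\langle w_t,\theta\rangle\langle w_t,a\rangle/R .$$

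These losses depend on the learner's play only through its past actions.

We first show that the two games are close. Let $\Delta$ be the total variation distance between their laws of $X$, $\theta$, the learner's coins and its observations. Pinsker's inequality, the chain rule for relative entropy and Lemma 5 give

$$\Delta^2\le\frac{L^2\varepsilon^2}{4R^2}\sum_t\mathbb E_0\big[w_t^\top V_tw_t\big]\le\frac{L^2\varepsilon^2T\Lambda}{4R^2}\le P_5\lambda.\tag{7}$$

The last step uses (6), and $P_5$ does not depend on $\lambda$.

Next, we bound the regret from below on the event $\mathcal A=\{\|X\|\le1,\ \max_t|\xi_t|\le\frac12\}$. Let $\rho=1/(C_2n)$ for a large constant $C_2$, and take $u=\rho R(\theta,X\theta)\in\frac12\mathcal B^n$. We have $W_X(u)\le2\rho^2$ and $\sigma R^2\le C_1\varepsilon$. Also, $\psi(-s)\le(1-s)/4$ for $s\in[0,1]$. Therefore,

$$f_t(u)-\xi_t\le\varepsilon\Big(\frac14-\frac\rho4\langle w_t,\theta\rangle^2+(2+C_1)\rho^2\Big).$$

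For the learner, convexity of $\psi$ and the inequality $s+\psi(-s)\ge\frac14$ for $s\ge0$ give

$$f_t(y_t)-\xi_t\ge\varepsilon\Big(\frac14+\psi'(-W_X(y_t))\,q_t(y_t)\Big).$$

Thus $\mathrm{Reg}_T\ge\varepsilon T\big(Z-(2+C_1)\rho^2\big)$ on $\mathcal A$, where

$$Z=\frac1T\sum_t\Big(\frac\rho4\langle w_t,\theta\rangle^2+\psi'(-W_X(y_t))\,q_t(y_t)\Big).$$

We have $|Z|\le1$. Indeed, $|q_t|\le\sqrt{W_X}$, while $\psi'(-W_X)$ is at most $\frac12$ and vanishes when $W_X\ge1$. In the null game, $\theta$ is independent of $X$ and the actions. The second summand then has mean zero, and Lemma 7 gives $\mathbb E_0[Z]\ge\rho/(8k)\ge\rho/(4n)$.

Our adversary draws $X$, $\theta$ and all offsets in advance. It plays the tilted game on $\mathcal A$. Otherwise it plays $\frac\sigma2\|\cdot\|^2$ at every round, which gives nonnegative regret. All its losses belong to $\mathcal F(\beta,\sigma)$, and

$$\mathbb E[\mathrm{Reg}_T]\ge\varepsilon T\Big(\frac\rho{4n}-(2+C_1)\rho^2-\mathbb P(\mathcal A^c)-2\Delta\Big).$$

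Each subtracted term can be made at most $\rho/(16n)$. For the first, take $C_2$ large. For the second, use $\mathbb P(\mathcal A^c)\le n^2\omega^2+2Te^{-L^2/8}$ and take $C_0$ large. For the third, choose $\lambda$ using (7). The expected regret is then at least $\varepsilon T\rho/(16n)\ge\Phi(\kappa_+)/P_4$. □

## 7 APPLICATIONS AND COMPARISON WITH PREVIOUS RESULTS

The two bounds combine into our main result.

**Theorem 4** (Memory–regret trade-off)**.** *There is an absolute constant $C$ such that, for all $n\ge2$, $T\ge3$, $\beta\in[1,\infty]$, $\sigma\in[0,\frac12]$ and $M\ge Cn\ln(nT)$,*

$$\frac{\Phi\big(2^{4M/n^2}\big)}{(n\ln T)^C\,T^{C/n}}\ \le\ \mathcal R(M)\ \le\ (n\ln T)^C\,T^{C/n}\,\Phi\big(2^{4M/n^2}\big).$$

*Proof.* Put $\kappa=2^{4M/n^2}$. If $\kappa\ge\sqrt T$, then $\Phi(\kappa_+)\ge\sqrt T=\Phi(\kappa)$. Otherwise, $kk'\ge(n^2-1)/4$ gives $\kappa_+\le\kappa T^{3/n}$. The lower bound follows from Theorem 3 and (1).

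For the upper bound, let $A=(nL)^{4C'}2^{4C'L/n}$, where $C'$ is the constant in Theorem 2. The learner of that theorem with parameter $\max\{1,\kappa/A\}$ fits in $M$ bits. By (1), its expected regret is at most $P_1A\Phi(\kappa)+2$. □

**Corollary 1** (Exact exponents)**.** *Fix $\mu>0$, $\beta$ and $\sigma$. Let $n,T\to\infty$ with $\ln n=o(\ln T)$, and let $M=\lfloor\mu n^2\log_2T\rfloor$. Then $\ln\mathcal R(M)/\ln T$ converges to the following limit.*

| Losses | Limiting exponent | Least $\mu$ giving $1/2$ |
|---|---|---|
| Lipschitz | $\max\{\frac12,\frac34-2\mu\}$ | $1/8$ |
| Lipschitz and strongly convex | $\max\{\frac12,\frac23-\frac83\mu\}$ | $1/16$ |
| Smooth, comparator in $\frac12\mathcal B^n$ | $\max\{\frac12,\frac23-\frac83\mu\}$ | $1/16$ |

At $\kappa=1$, the four terms in $\Phi$ have the four classical exponents recovered by Mohri and Yang (2016). In the regime of Corollary 1, none can be improved with $o(n^2\log T)$ bits. This covers sketches of rank $o(n)$ with $O(\log T)$-bit entries, and also *full matrices stored at any fixed precision*.

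Mohri and Yang suggested that the self-concordant barrier may be the wrong regularizer for Lipschitz losses. Theorem 4 shows that no other fixed regularizer repairs a method whose state is one cumulative gradient with $O(\log T)$-bit entries. On the other hand, Theorem 2 shows that gradient steps with an adaptive sampling ellipsoid attain the optimal exponent at every memory size covered, provided that the ellipsoid is learned from the observations. Hu et al. (2016) proved limitations for methods that use only the bias and variance of a gradient estimate. Our lower bound makes no assumption on how observations are processed.

Memory lower bounds for offline optimization and feasibility were motivated by Woodworth and Srebro (2019) and developed by Marsden et al. (2022), Blanchard (2024), Menart et al. (2026), and Yu and Blanchard (2026). Dagan et al. (2019) proved that finding vectors in the kernel of a streamed matrix requires quadratic space. Peng and Rubinstein (2023) established memory–regret trade-offs for the experts problem. These results concern other feedback models. We know of no earlier work that determines the regret exponent of BCO as a function of memory.

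## 8 CONCLUSION

We determined the optimal regret exponent of BCO from linear memory up to the point where memory ceases to matter. A budget of $M$ bits is worth one sampling ellipsoid of axis ratio $2^{4M/n^2}$.

Our results have three limitations. The polynomial factors are large and unoptimized, so we do not improve the known dimension dependence with unlimited memory. The lower bound uses an adaptive adversary, and we do not claim the same curve for oblivious losses. Finally, our upper bound exploits smoothness only for comparators away from the boundary.

# APPENDIX

# A TECHNICAL LEMMAS FOR THE UPPER BOUND

## A.1 EXTENSION AND SMOOTHING

*Proof of Lemma 1.* The function $f^\circ$ is convex, $\frac32$-Lipschitz and bounded by $\frac54$ in absolute value. Its perspective $(y,s)\mapsto sf^\circ(y/s)$ is jointly convex on $\{s\ge\max\{1,\|y\|\}\}$. On this set it is $\frac32$-Lipschitz in $y$ and $\frac{11}4$-Lipschitz in $s$. Adding $4(s-1)$ makes it increasing in $s$.

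The function $\pi$ is convex, $1$-Lipschitz, at least $\max\{1,\|y\|\}$, and equal to $1$ on $\mathcal U$. Hence $F-\frac\sigma2\|\cdot\|^2$ is convex and $C$-Lipschitz, and $F=f$ on $\mathcal U$. This gives strong convexity and the growth bounds. With $v=y/\pi(y)$,

$$F(y)-f(v)=(\pi(y)-1)(f^\circ(v)+4)+\tfrac\sigma2\big(\|y\|^2-\|v\|^2\big)\ge0 .$$

If $\beta<\infty$, then

$$\nabla F(y)=\nabla f^\circ(v)+\big(f^\circ(v)-\langle\nabla f^\circ(v),v\rangle+4\big)\nabla\pi(y)+\sigma y .$$

Both $v$ and $\nabla\pi$ are bounded and $C$-Lipschitz in $y$. Since $\beta\ge1$, the last assertion follows. □

*Proof of Lemma 2.* Gaussian integration by parts gives $\bar g=\mathbb E[\nabla\varphi(x+rz)]$ and the stated formulas for $\bar H$. Convexity gives $\bar H\succeq0$ and $D\ge0$. Taking the expectation of $D(u)$, we find

$$\varphi(u)-\bar Y=\langle\bar g,u-x\rangle-\operatorname{tr}\bar H+\mathbb E[D(u)].\tag{8}$$

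At $u=x$, Jensen's inequality turns this into $\mathbb E[D(x)]\le\operatorname{tr}\bar H$. Next,

$$D(x)-D(u)=\varphi(x)-\varphi(u)+\langle\nabla\varphi(x+rz),u-x\rangle .$$

Since $\mathbb E[z_i]=0$ and $r\le1$,

$$|\langle\bar He_i,u-x\rangle|=r\,\big|\mathbb E[z_i(D(x)-D(u))]\big|\le L\big(\mathbb E[D(u)]+\operatorname{tr}\bar H\big)+E(u).$$

We use this inequality to bound one half of $\mathbb E[D(u)]$ in (8) from below. □

## A.2 CONCENTRATION AND THE NUMBER OF PHASES

*Proof of Lemma 3.* Statement (a) fails with probability at most $2nTe^{-L^2/2}$.

For (b), let $P'$ denote polynomial factors that do not depend on $P$. Before every action, $\|x_t\|\le\eta\zeta$, $\|c\|\le2$, $N\succeq I$ and $r\le1$. Also, $1/\Theta\le1/(r\Theta)=1/(P\sqrt\tau)$. By Lemma 1, each of the unrounded quantities

$$Y_t,\quad g_t,\quad\langle g_t,x_t\rangle,\quad H_te_i,\quad\langle H_te_i,x_t\rangle,\quad\operatorname{tr}H_t$$

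therefore has norm at most $P'(1+\|z_t\|)^4/(P\sqrt\tau)$. Their conditional means, given $f_t$, $i$ and the past, are the corresponding barred quantities.

Multiply these quantities by $1_{\{\|z_t\|_\infty\le L\}}$. They become bounded by $P'/(P\sqrt\tau)$, and their means change by at most $P'e^{-L}/P$. A phase has at most $\tau$ rounds. We apply the maximal Azuma–Hoeffding inequality to each coordinate and each phase. Except with probability $CnTe^{-L}$, all the deviations in (b) are then at most $P'/P$.

On the event in (a), the same bound holds for $(\sum\|g_t\|^2)^{1/2}$ and for each $|\operatorname{tr}H_t|$. Lemma 1 gives $|D_t(\tilde u)-D_t(x_t)|\le P'(1+\|z_t\|)/\Theta$ for $u\in\mathcal U$, so it also holds for $\sum E_t(\tilde u)$.

We choose $P\ge2P'/\alpha$, and a mesh for which rounding contributes at most $\alpha/2$ to each quantity. Before each round, $\|G\|<\zeta$ and $p<1$. Hence, after step 3, $\|G\|\le\zeta+\alpha$ and $\sum\operatorname{tr}\bar H_t\le1+2\alpha$.

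For (c), call a phase *curved* if it ends at step 5 with $p\ge1$. In a curved phase, some diagonal entry of $\sum H_t$ is at least $3/(4n)$. Given the history before a phase, its actions, losses and stopping time are independent of $i$, because $i$ affects only $h$ and $b$ until the phase ends.

Each curved phase therefore has $\|h\|\ge1/(2n)$ with conditional probability at least $1/n$. Call such a phase *successful*. Except with probability $Te^{-L}$, every $nL$ consecutive curved phases include a successful one.

An update after a successful phase multiplies $\det N$ by at least $1+1/(16n^2L^2)$, and no update decreases it. Since $1\le\det N\le(2T^3)^n$, an epoch has fewer than $(nL)^3$ such updates. It thus has at most $(nL)^4$ updates after curved phases. At most $1+\log_2T$ further updates occur because $s=\tau$. Including the last phase, the total is at most $K$.

For $C_0$ large, the three failure probabilities sum to at most $1/T$. □

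## A.3 COUNTING ELLIPSOIDS

*Proof of Lemma 4.* Define the distance between positive definite matrices $N_1,N_2$ as the least $d$ with $e^{-d}N_1\preceq N_2\preceq e^dN_1$. Take a maximal $\zeta$-separated subset of $\mathcal P(\kappa_0)$, multiply its elements by $e^\zeta$, and add $I$. This set has the required approximation property. We bound its size by comparing volumes.

The distance and the measure $(\det N)^{-(n+1)/2}dN$ are invariant under congruence. By Weyl's integration formula (Anderson et al., 2010, Section 4.1), the eigenvalue density of Lebesgue measure on symmetric matrices is proportional to $\prod_{j<l}|\lambda_j-\lambda_l|$. In the variables $s_j=\frac12\ln\lambda_j$, our measure can therefore be normalized to have density $\prod_{j<l}2\sinh|s_j-s_l|$.

The open balls of radius $\zeta/2$ around the separated points are disjoint and have equal measure. On these balls, all $s_j$ lie in $[-1,L]$ and their range is at most $1+\ln\kappa_0$. Moreover,

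$$\sum_{j<l}|s_j-s_l|=\int\#\{j:s_j\le s\}\,\#\{j:s_j>s\}\,ds\le\frac{n^2}4(1+\ln\kappa_0).$$

Since $2\sinh s\le e^s$, the balls have total measure at most $(L+1)^n(e\kappa_0)^{n^2/4}$.

The ball around $I$ is $\{\max_j|s_j|<\zeta/4\}$. Restrict the $s_j$ to $n$ intervals of length $\zeta/(8n)$, separated by gaps of the same length. This shows that each ball has measure at least $(\zeta/(8n))^{n^2}$. Dividing the two estimates proves the lemma. □

# B TECHNICAL LEMMAS FOR THE LOWER BOUND

## B.1 PROPERTIES OF THE LOSSES

*Proof of Lemma 5.* The map $(s,q)\mapsto s+\psi(q-s)$ is convex, and it is nondecreasing and $1$-Lipschitz in each argument. Hence $U=W_X+\psi(q-W_X)$ is convex. Our parameters satisfy

$$\varepsilon/\delta\le1/C_1,\qquad\varepsilon/R^2\le1/C_1,\qquad\varepsilon/\delta^2\le\beta/C_1 .$$

Since $|q|\le\sqrt{W_X}$, both $\psi(q-W_X)$ and $\psi(-W_X)$ vanish when $W_X\ge3$. This gives the first inequality. The second follows from $|W_X-W_{X'}|\le\|X-X'\|/\delta$.

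If $\|X\|\le1$, then $|U|$ and $\|\nabla U\|$ are at most $C(1/\delta+1/R^2)$ on $\mathcal B^n$. Almost everywhere,

$$\nabla^2U=(1-\psi')\nabla^2W_X+\psi''\,(\nabla q-\nabla W_X)(\nabla q-\nabla W_X)^\top .$$

The second term vanishes unless $\|x\|\le2R$. Hence $\|\nabla^2U\|\le C(1/\delta^2+1/R^2)$. For $C_1$ large, $\varepsilon U$ is bounded by $\frac14$, is $\frac12$-Lipschitz, and has $\frac\beta2$-Lipschitz gradient. Adding $\frac\sigma2\|\cdot\|^2+\xi$ gives a member of $\mathcal F(\beta,\sigma)$. □

## B.2 AN UNEXPLORED DIRECTION

*Proof of Lemma 6.* Realize $X$ as the value at time $1$ of a matrix Brownian motion whose entries have variance $\omega^2$ per unit time. Let $X_j$ be its value at time $1-1/j$. Then $X-X_j$ is independent of the path up to that time, and its entries have variance $\omega^2/j$.

Modify the null game by using the loss $f_{X_j,0}+\xi_{t+j-1}$ at round $t+j-1$, for each $j\ge1$. Earlier rounds are unchanged. By Lemma 5, the relative entropy between the two laws of the path, the coins and the observations is at most

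$$\frac{L^2}2\sum_{j=1}^T\frac{n^2\omega^2}j\le L^{-3}.$$

Their total variation distance is thus at most $1/20$. It suffices to bound the failure probability in the modified game by $1/20$.

Fix a state $S\in\{0,1\}^M$ and indices $j_1<\dots<j_k$. Run the modified game from state $S$ at round $t$, and let $(a^l,b^l)$ be the action at round $t+j_l-1$. Put $e^l=b^l-Xa^l$, and let $d_l$ be the distance from $a^l$ to the span of $a^1,\dots,a^{l-1}$.

Let $\mathcal G_l$ be generated by all coins and offsets, the Brownian path up to time $1-1/j_l$, and $e^1,\dots,e^{l-1}$. These $\sigma$-fields increase with $l$. Because $S$ is fixed, the first $l$ selected actions are determined by the coins, the offsets and that part of the path. The earlier residuals reveal $X-X_{j_l}$ only on the span of $a^1,\dots,a^{l-1}$.

Given $\mathcal G_l$, the vector $e^l$ is therefore Gaussian with covariance $(\omega^2d_l^2/j_l)I_{k'}$. Bounding the density of each coordinate gives

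$$\mathbb E\bigg[1_{\{\|e^l\|\le4\delta\}}\Big(\frac{\omega d_l}{4\delta\sqrt{j_l}}\Big)^{k'}\ \bigg|\ \mathcal G_l\bigg]\le1 .$$

The product of these $k$ random variables has mean at most $1$. Also, $\prod_ld_l/\sqrt{j_l}$ is the absolute determinant of the vectors $a^l/\sqrt{j_l}$. By Markov's inequality, the probability that this determinant exceeds $\gamma^k$ while all $\|e^l\|\le4\delta$ is at most

$$\Big(\frac{4\delta}{\omega\gamma}\Big)^{kk'}=\frac{20^{-kk'}}{2^MT^k}.$$

A union bound excludes this event for all states and indices with probability at least $19/20$. In particular, it is excluded for the actual state $S_t$.

Suppose that no vector $v_t$ exists. Then every unit vector has inner product exceeding $\gamma$ in absolute value with some $\tilde a_{t+j-1}/\sqrt j$. Select $k$ of these vectors successively, each time testing against a unit vector orthogonal to those already selected. Their absolute determinant exceeds $\gamma^k$. They are nonzero, so their residuals have norm at most $4\delta$. This is the excluded event. □

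## B.3 FROM HINDSIGHT TO PREDICTION

The proof combines a ghost sample with a determinant argument of the kind used to bound the eluder dimension (Russo and Van Roy, 2013).

*Proof of Lemma 7.* Since $V_t\preceq3R^2I$, we may assume that $\Lambda=4J^4\gamma^2$, where $J=nL$. Recall that $\gamma\ge T^{-1/2}$. Choose $v_t$ measurably as in Lemma 6, and set $v_t=0$ when no such vector exists.

Given $X$ and all actions, draw independent vectors $a'_1,\dots,a'_T$, where $a'_t$ follows the conditional law of $\tilde a_t$ given $X,y_1,\dots,y_{t-1}$. Put $Z_t=\langle v_t,a'_t\rangle^2\le1$. Then

$$\mathbb E_0[Z_t]=\mathbb E_0[v_t^\top V_tv_t]\ge\mathbb E_0\big[\lambda_{\min}(V_t)1_{\{v_t\ne0\}}\big].\tag{9}$$

We first compare the two samples. Fix a unit vector $w$, a round $t$ and an integer $\tau\le T$. Call a vector *large* if its inner product with $w$ exceeds $2\gamma\sqrt\tau$ in absolute value. Given $X$, the past actions and the past ghost vectors, $\tilde a_s$ and $a'_s$ are independent and are large with the same probability $p_s$. Thus

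$$1_{\{\tilde a_s\text{ is not large}\}}\cdot\big(1+1_{\{a'_s\text{ is large}\}}\big)$$

has conditional mean $1-p_s^2\le1$. Multiply these variables over $s\in[t,t+\tau)\cap[1,T]$. By Markov's inequality, the probability that no $\tilde a_s$ in this interval is large, but more than $J$ of the $a'_s$ are, is at most $2^{-J}$.

Take a union bound over $t$, $\tau$, and a $T^{-1/2}$-net of the sphere with at most $(3\sqrt T)^k$ points. Approximating $v_t$ by a point of the net and using its defining property, we obtain, with probability at least $1-1/T$,

$$\#\big\{s\in[t,t+\tau)\cap[1,T]:\ |\langle v_t,a'_s\rangle|>3\gamma\sqrt\tau\big\}\le J\qquad\text{for all }t,\tau\le T.\tag{10}$$

Assume (10). We claim that an interval of length $\tau$ contains at most $2J^2$ rounds with $Z_t>9J\gamma^2\tau$. Otherwise, repeatedly select the earliest remaining such round $t$ and discard the at most $J$ rounds that (10) counts for it. This produces $t_1<\dots<t_J$ with

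$$\langle v_{t_l},a'_{t_l}\rangle^2>9J\gamma^2\tau,\qquad\langle v_{t_l},a'_{t_j}\rangle^2\le9\gamma^2\tau\quad(j>l).$$

Let $B_l=9\gamma^2\tau I+\sum_{j>l}a'_{t_j}(a'_{t_j})^\top$. For $l\ge1$, we have $v_{t_l}^\top B_lv_{t_l}\le9J\gamma^2\tau$. The Cauchy–Schwarz inequality gives $(a'_{t_l})^\top B_l^{-1}a'_{t_l}>1$, so $\det B_{l-1}>2\det B_l$. It follows that

$$2^J<\frac{\det B_0}{\det B_J}\le(1+JT)^k,$$

which is false for $C_0$ large. This proves the claim.

Covering $[1,T]$ by at most $2T/\tau$ intervals, we get $\#\{t:Z_t>9J\gamma^2\tau\}\le4J^2T/\tau$ for every $\tau\le T$. Since $Z_t\le1\le\gamma^2T$,

$$\sum_t\mathbb E_0[Z_t]\le9J\gamma^2\Big(T+\sum_{\tau=1}^T\frac{4J^2T}\tau\Big)+1\le J^4\gamma^2T=\frac{\Lambda T}4 .$$

Here the term $1$ accounts for the failure of (10). By (9), Markov's inequality and Lemma 6,

$$\sum_t\mathbb P_0\big(\lambda_{\min}(V_t)>\Lambda\big)\le\frac T4+\frac T{10}\le\frac T2 .\qquad\square$$
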